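\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,geometry,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\net}{\mathfrak{S}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cost}{\mathcal{C}}
\DeclareMathOperator{\ord}{ord}

\title{Symbolic Recovery of PDEs at Large Depth:\\ $L^1$-Regularization Measures Nesting Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symbolic networks with rational layers recover the right-hand side of a partial differential equation (PDE) as a formula. For a fixed architecture, the recovered parameters are known to minimize the $L^1$-norm among all parameters that explain the data, and this is read as a preference for concise formulas. We ask which property of a formula this norm measures when the network is deep.

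Our main result is a two-term expansion, in the depth $L$, of the least norm needed to represent a law with identity, exponential and sine units. The first term is the same for all non-rational laws. For polynomial layers it is the value of a classical linear search problem, divided by the degree. The second term has size $L^{-(1+o(1))L}$ and depends on the law only through the number of nested exponentials and sines needed to write it. The number of terms and the size of the coefficients enter neither term.

Consequently, a law is no longer recovered at large depth if a less nested law explains the data, however long that law is. We also show that recovery can fail when the architecture grows with the measurement index, even for exact, complete data and a uniquely identifiable law.
\end{abstract}

\section{Introduction}

A physical law learned from data is most useful when it can be read. Symbolic regression therefore searches for formulas, and its neural-network versions do so by training networks built from arithmetic operations and elementary functions \cite{ML,SLM,ParFam}. Many parameter vectors can explain the same data, and the usual way to choose between them is an $L^1$-penalty.

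Morina, Scholl and Holler \cite{MSH} analyzed this procedure for equations
\[
\partial_t u=f(t,\mathcal J_\kappa u),
\]
where $\mathcal J_\kappa u$ collects the state and its spatial derivatives up to order $\kappa$. They introduced deep symbolic networks with pole-free rational layers and proved that, in the limit of complete and noiseless measurements, the learned parameters have the least norm among those consistent with the state. This is a statement about parameters. Its meaning for the recovered formula depends on the following question: \emph{which property of a law does its least parameter norm measure, when the network is deep?}

\subsection{Scope and contributions}

Let $\cost_{L,w}(f)$ be the least $L^1$-norm of a network of depth $L$ and width $w$ that represents $f$, after subtracting a constant due to the normalization of the denominators. Let $\ord f$ be the least number of nested exponentials and sines needed to write $f$. For a non-rational law and a sufficiently large fixed width, we prove, under explicit conditions on the layers, that
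\[
\cost_{L,w}(f)=c_*+(1+o(1))\,\gamma_{L-\ord f}\qquad\text{as }L\to\infty .
\]
Here $c_*$ and $(\gamma_k)_k$ do not depend on $f$, and $\gamma_{k+1}/\gamma_k\to0$. Thus the penalty eventually ranks any two laws of different order by their order. We identify $c_*$ for polynomial layers and determine its asymptotics for rational layers.

Three consequences for PDE recovery follow. A law that is recovered at infinitely many depths has least order. An identifiable law is recovered with parameters that cannot be pruned, because the input enters the hidden layers only through superexponentially small coefficients. Finally, the recovery theorem of \cite{MSH} does not extend to arbitrarily growing architectures.

\subsection{Novelty}

Large-depth expansions of the least parameter norm are known for linear and homogeneous networks, where the norm grows linearly in $L$ and reflects a rank \cite{DKS,J1,J2}. We are not aware of such a result for symbolic networks. Their behavior is different, because they can generate arbitrarily large constants at bounded cost, after which all further operations are almost free.

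The main difficulty is the matching lower bound. It must hold for every exact representation of the law, including those that exploit cancellations, and it must be accurate to the superexponentially small second term. We obtain it by combining a one-dimensional control problem with functional transcendence.

\subsection{Organization}

Related work is discussed in Section~\ref{sec:related}. Section~\ref{sec:networks} defines the networks and the order of a law, Section~\ref{sec:main} states the results, and Section~\ref{sec:examples} gives two examples. Appendix~\ref{app:units} contains estimates for single units, Appendix~\ref{app:amp} treats the cost of large constants, and Appendix~\ref{app:alg} develops the algebraic tools. The main results are proved in Appendix~\ref{app:proofs}.

\section{Related work}\label{sec:related}

\paragraph{Symbolic model learning.}
The architecture of \cite{MSH} generalizes the equation learners of \cite{ML,SLM} and ParFam \cite{ParFam}. We take the architecture, the parameter set and the learning problem from \cite{MSH}. That learning problem builds on \cite{HM}, which treats growing approximation classes by also regularizing the learned function.

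\paragraph{Representation costs.}
The least parameter norm of a function is called its representation cost. It was determined for shallow univariate ReLU networks in \cite{SESS} and for linear networks in \cite{DKS}. The closest results to ours are due to Jacot \cite{J1,J2}, from whom we take the idea of expanding the cost in the depth. For homogeneous activations and the squared Euclidean norm, he bounds the leading coefficient between two notions of rank and shows that the next term controls regularity. A connection with circuit size for residual networks is given in \cite{J3}. Function spaces for deep networks are studied in \cite{OP,NN}, and \cite{NN} stresses the effect of compounded rescaling across layers.

\paragraph{Linear search.}
In the one-sided version of the linear search problem of Bellman and Beck \cite{Beck}, a searcher makes excursions of lengths $z_1<z_2<\dots$ to find a random point on the half-line. For the exponential distribution, the least expected sum of these lengths is
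\begin{equation}\label{eq:E}
E=\inf\Big\{\sum_{l\ge0}z_{l+1}e^{-z_l}:\ 0=z_0\le z_1\le\dots,\ z_l\to\infty\Big\}.
\end{equation}
Numerically, $E\approx2.3645$. Baryshnikov and Zharnitsky \cite{BZ} analyze this problem; see also \cite{Hei}. The optimality recursion \eqref{eq:EL} and the growth $z_k\sim k\log k$ belong to that literature. We need a finite-horizon version with different step costs and prove it directly.

\paragraph{Elementary functions.}
Classifying formulas by their nesting goes back to Liouville \cite{Ritt}. The description of exponential polynomials as a group ring is due to van den Dries \cite{vdD}; see also \cite{HR}. We derive the version needed for pole-free quotients from Ax's theorem \cite{Ax}.

\section{Symbolic networks}\label{sec:networks}

\subsection{Network design}

For a real polynomial $p$, let $\|p\|$ and $\|p\|_2$ be the $\ell^1$- and $\ell^2$-norms of its coefficients, and let $\|p\|_\circ=\|p\|-|p(0)|$. Fix a degree $d$ and a number $\epsilon>0$. A pair $(p,q)$ of polynomials of degree at most $d$ is \emph{feasible} if $\|q\|_2=1$ and $q\ge\epsilon$ at all real points. Its \emph{cost} is $\|p\|+\|q\|-1\ge0$.

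\paragraph{Architecture.}
The input is $h_0=\xi\in\R^n$, which stands for $(t,\mathcal J_\kappa u)$. A network of depth $L$ and width $w$ has hidden layers $h_1,\dots,h_L\in\R^{3w}$. Each unit of layer $l$ has its own feasible pair $(p,q)$ and returns $\sigma(g)$, where $g=(p/q)(h_{l-1})$ is its \emph{argument}. Each of the activations $\sigma=\mathrm{id},\exp,\sin$ is used by $w$ units per layer. The output unit, which we count as layer $L+1$, returns
\[
\net^\theta(\xi)=(p/q)(h_L,\xi)
\]
for one more feasible pair. This is the network of \cite[Subsection 3.2]{MSH} with the vector-valued base function $(\mathrm{id},\exp,\sin)$.

\paragraph{Parameterization.}
The parameter $\theta\in\Theta_{L,w}$ lists all coefficients. The sum of the costs of all units is
\[
R(\theta)=\|\theta\|_1-(3wL+1),
\]
so penalizing $R$ is equivalent to penalizing $\|\theta\|_1$. An unused unit has the pair $(0,1)$ and costs nothing. We set
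\[
\cost_{L,w}(f)=\inf\{R(\theta):\ \theta\in\Theta_{L,w},\ \net^\theta=f\}.
\]
Networks are real analytic on $\R^n$, so it suffices to require this equality on an open set. The \emph{input weight} $\iota(\theta)$ is the sum of $\|p\|_\circ+\|q\|_\circ$ over the units of the first layer.

\begin{assumption}\label{ass}
We have $d\ge3$, and either $\epsilon=1$ or $0<\epsilon\le1/20$.
\end{assumption}

This assumption is in force throughout. The choice $\epsilon=1$ forces $q=1$ and gives polynomial layers.

\subsection{Order of a law}

A rational function is \emph{pole-free} if it can be written as $P/Q$ with $Q>0$ at all real points. Compositions of pole-free rational functions are pole-free.

\begin{definition}[Laws and their order]
Let $\cS_0$ be the set of pole-free rational functions on $\R^n$. For $s\ge1$, let $\cS_s$ consist of all functions
\[
r(\xi,v_1,\dots,v_N),\qquad v_j\in\{e^{g_j},\sin g_j\},\quad g_j\in\cS_{s-1},
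\]
with $N\ge0$ and $r$ pole-free. A law is an element $f$ of $\cS=\bigcup_s\cS_s$, and its order $\ord f$ is the least $s$ with $f\in\cS_s$. A law is division-free if it can be built from polynomials by sums, products, $\exp$ and $\sin$. It is compatible if it is division-free, or if $d\ge6$ and $\epsilon\le1/20$.
\end{definition}

The sets $\cS_s$ form an increasing sequence of real algebras, and all arguments and outputs of a network are laws. The order is a property of the function and does not refer to a particular formula.

\section{Symbolic model learning at large depth}\label{sec:main}

\subsection{Framework}

Given a state $u^\dagger$, a law $f$ is \emph{admissible} if $\partial_tu^\dagger=f(t,\mathcal J_\kappa u^\dagger)$. With all exponents equal to two and measurements $y^m\approx K^mu^\dagger$, the learning problem of \cite{MSH} is
\begin{equation}\label{eq:P}\tag{$\mathcal P^m$}
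\min_{u\in\mathcal V,\ \theta\in\Theta_{L,w}}\ \lambda^m\|\partial_tu-\net^\theta(t,\mathcal J_\kappa u)\|_{\mathcal W}^2+\mu^m\|K^mu-y^m\|_{\mathcal Y}^2+\|u\|_{\mathcal V}^2+\|\theta\|_1 .
\end{equation}
Under the assumptions of \cite{MSH} on the spaces and measurement operators, minimizers exist. Suppose that the architecture is fixed and represents an admissible law, that $\lambda^m,\mu^m\to\infty$, and that $\mu^m\|y^m-K^mu^\dagger\|_{\mathcal Y}^2\to0$. Then, by \cite[Subsection 4.2]{MSH}, the minimizing parameters have accumulation points, and each of them solves
\begin{equation}\label{eq:limit}
\min\{R(\theta):\ \theta\in\Theta_{L,w},\ \net^\theta\text{ is admissible}\}.
\end{equation}
We say that the solutions of \eqref{eq:limit}, and the laws they represent, are \emph{recovered} at depth $L$ and width $w$.

\paragraph{Discussion of assumptions.}
If $\epsilon=1$ or $d\ge6$, every law that a network can represent is compatible, so the expansion below covers all non-rational laws of the architecture. For rational layers of degree $3$, $4$ or $5$, we prove the lower bound for all non-rational laws and the upper bound for division-free laws. A small $\epsilon$ is the regime intended in \cite{MSH}.

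\subsection{Main results}

\begin{theorem}\label{th:main}
There are $c_*\in(0,1)$ and a sequence $(\gamma_k)_k$, depending only on $d$ and $\epsilon$, with
\begin{equation}\label{eq:gamma}
\gamma_k=k^{-(1+o(1))k},\qquad \gamma_{k+1}/\gamma_k=k^{-1+o(1)},
\end{equation}
such that the following holds for every law $f$ of order $s$.
\begin{enumerate}[label=(\roman*)]
\item If $s\ge1$ and $w$ is fixed, then $\cost_{L,w}(f)\ge c_*+\gamma_{L-s}$ for all large $L$.
\item If $f$ is compatible, there is $w_0(f)$ such that $\cost_{L,w}(f)\le c_*+(1+o(1))\gamma_{L-s}$ as $L\to\infty$, uniformly in $w\ge w_0(f)$.
\end{enumerate}
In particular, for a compatible law of order $s\ge1$ and fixed $w\ge w_0(f)$,
\[
\cost_{L,w}(f)=c_*+(1+o(1))\,\gamma_{L-s}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

The network behind (ii) uses its first $L-s$ layers to generate one large constant, at cost about $c_*+\gamma_{L-s}$. Multiplication by this constant lets the last $s$ hidden layers evaluate $f$ with negligible coefficients. Part (i) says that no other representation does asymptotically better.

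The constant $c_*$ is the least cost of generating unbounded constants. Let $\log^*y$ be the number of logarithms needed to bring $y$ down to at most $1$.

\begin{proposition}\label{prop:c}
For $\epsilon=1$ we have $c_*=E/d$, with $E$ as in \eqref{eq:E}. For fixed $d$ and $\epsilon\to0$ we have $c_*=(1+o(1))\,\epsilon\log^*(1/\epsilon)$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:amp}.\end{proof}

For PDE recovery, Theorem~\ref{th:main} has one consequence in the non-identifiable case and one in the identifiable case.

\begin{corollary}\label{cor}
Let $f$ be a compatible admissible law, and fix $w\ge w_0(f)$.
\begin{enumerate}[label=(\roman*)]
\item A law $g$ with $\ord g>\ord f$ is recovered at only finitely many depths.
\item If $f$ is the only admissible law and $s=\ord f\ge1$, then the parameters $\theta_L$ recovered at depth $L$ satisfy $\iota(\theta_L)=o(\gamma_{L-s})$.
\end{enumerate}
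\end{corollary}
\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

In case (ii), pruning the first layer at any fixed threshold makes all hidden units constant for large $L$. The pruned network then represents a rational function, although the true law is not rational.

\subsection{Growing architectures}

It is suggested in \cite[Subsection 4.3]{MSH} that the recovery theorem carries over to architectures that grow with $m$. For the $L^1$-penalty, this requires an additional hypothesis.

Let $\Omega=(0,1)$, $\kappa=0$, $\mathcal V=H^1(0,1;H^1(\Omega))$ with its usual Hilbert norm, and $\mathcal W=\mathcal Y=L^2((0,1)\times\Omega)$. Let every $K^m$ be the embedding of $\mathcal V$ into $\mathcal Y$, and let
\[
y^m=u^\dagger(t,x)=e^{\sin t}\cos(\pi x),\qquad f^\dagger(t,u)=u\cos t .
\]
This setting satisfies the assumptions of \cite{MSH}. The data are exact and complete. The range of $(t,u^\dagger)$ has interior points, so $f^\dagger$ is the only admissible law.

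\begin{theorem}\label{th:grow}
In this setting, let $\lambda^m,\mu^m\to\infty$. There are $c>0$ and integers $L_m$ such that, for all large $m$ and all $L\ge L_m$, every minimizer $(u,\theta)$ of \eqref{eq:P} with depth and width $L$ satisfies
\[
\|\net^\theta-f^\dagger\|_{L^\infty([0,1]\times[-3,3])}\ge c .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

\section{Examples}\label{sec:examples}

\paragraph{Large coefficients at depth five.}
Let $d=3$ and take all denominators equal to one. The obvious parameterization of $\sin u$ with one hidden layer costs $2$. With five hidden layers, $10^{16}\sin(10^{16}u)$ costs less than $0.9$.

To see this, let one exponential unit in each of the first four layers return $e^{z/3}$ for $z=1,3,7,100$. After the first layer, its argument is a multiple of the cube of the previous value. These units cost
\[
\tfrac13\big(1+3e^{-1}+7e^{-3}+100e^{-7}\big)<0.85 .
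\]
Four identity units with coefficient $10^{-2}$ deliver $10^{-8}u$ to the fourth layer, at cost $0.04$. Put $Z=e^{100/3}$. The fifth layer copies $Z$ with the coefficient $Z^{-2}$ and forms $\sin(10^{16}u)$ with the coefficient $10^{24}Z^{-2}$. The output unit needs the coefficient $10^{16}Z^{-2}$. These three coefficients add up to less than $10^{-4}$.

\paragraph{A PDE that is not uniquely identifiable.}
On $(0,1)^2$, the state $u^\dagger=-\log(3-t-10^{-9}x)$ solves both $\partial_tu=e^u$ and $\partial_tu=10^9\partial_xu$. The first law has unit coefficients and order one. The second has a large coefficient and order zero. By Corollary~\ref{cor}, the law $e^u$ is not recovered at any sufficiently large depth.

\section{Conclusions}

We determined the first two terms of the representation cost of deep symbolic networks. The findings are as follows.
\begin{enumerate}[label=\arabic*)]
\item \textbf{Saturation:} All compatible non-rational laws have the same limiting cost.
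\item \textbf{Selection:} The first term that distinguishes between them depends only on their order.
\item \textbf{Growing architectures:} The $L^1$-penalty alone does not ensure recovery when the architecture grows too fast.
\end{enumerate}
The results concern global minimizers in exact arithmetic. They are consistent with the fixed-architecture theorem of \cite{MSH} and do not apply to its experiments with one hidden layer. The lower bound is not uniform in the law, so we do not claim that the recovered law stabilizes as $L\to\infty$. It also remains open how fast the depth may grow with $m$ before recovery fails.

\appendix

\section{Estimates for single units}\label{app:units}

Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $d$ and $\epsilon$. Vectors carry the maximum norm. We put $\beta_0=\epsilon+\sqrt{1-\epsilon^2}-1\in[0,\epsilon]$.

\begin{lemma}\label{lem:unit}
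Let $(p,q)$ be feasible with cost $\omega\le1$, and let $r=p/q$ and $\beta=\|q\|-1$. Let $z\ge0$, $Z=e^{z/d}$, $|v|\le Z$, $y=|r(v)|$ and $\tau=\omega e^z$.
\begin{enumerate}[label=(\roman*)]
\item We have $y\le\tau/\epsilon$ and $\|q\|_\circ\le2\beta/\epsilon$.
\item If $\omega\le\epsilon/4$ and $y\le Z/5$, then $y\le\tau$.
\item If $|v'-v|\le1$, then
\[
|r(v')-r(v)|\le CZ^{d-1}(\|p\|_\circ+y\|q\|_\circ)\,|v'-v|\le C\tau(1+\tau)Z^{-1}|v'-v| .
\]
\item There is a feasible pair in two variables, of cost at most $\omega$, whose quotient equals $y$ at $(Z,0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $b=q(0)\ge\epsilon$ and $b'=\|q\|_\circ$. Then $b+b'=1+\beta$ and $b^2+b'^2\ge1$, so $2bb'\le2\beta+\beta^2\le3\beta$. Together with $|p(v)|\le\|p\|e^z$, this gives (i) and
\begin{equation}\label{eq:unit1}
\omega\ge\beta+ye^{-z}q(v).
\end{equation}
Since $q$ is nonnegative, so is its homogeneous part of degree $d$. Hence
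\begin{equation}\label{eq:unit2}
q(v)\ge b-b'Z^{d-1}\ge1-2b'Z^{d-1}.
\end{equation}
In case (ii) we have $b'\le3/8$, hence $b\ge5/8$ and $2b'\le5\beta$. Then \eqref{eq:unit1} and \eqref{eq:unit2} give $\omega\ge ye^{-z}+\beta(1-5y/Z)\ge ye^{-z}$.

For (iii), write
\[
r(v')-r(v)=\frac{p(v')-p(v)-r(v)\,(q(v')-q(v))}{q(v')} .
\]
On the ball of radius $2Z$, every monomial has Lipschitz constant at most $d(2Z)^{d-1}$. This gives the first inequality, and (i) gives the second.

For (iv), put $a=ye^{-z}$, so that $\|q\|+aq(v)\le1+\omega$. It suffices to find a feasible denominator $q'(X_1,X_2)$ with $\|q'\|+aq'(Z,0)\le1+\omega$, since we can then use the numerator $aq'(Z,0)X_1^d$. If $\beta\ge\beta_0$, take $q'=\epsilon+\sqrt{1-\epsilon^2}\,X_2^2$.

Suppose that $\beta<\beta_0$, which implies $\epsilon\le1/20$. The concave function $b\mapsto b+\sqrt{1-b^2}$ equals $1+\beta_0$ at $\epsilon$ and at $\sqrt{1-\epsilon^2}$. Since $b+\sqrt{1-b^2}\le1+\beta$ and $b\ge\epsilon$, we get $b>\sqrt{1-\epsilon^2}$. Thus
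\begin{equation}\label{eq:unit3}
\beta<\beta_0\quad\Longrightarrow\quad b'<\epsilon .
\end{equation}
Let $\tilde q(X_1)=q(X_1v/Z)=\sum_j\tilde b_jX_1^j$. Then $\tilde q\ge\epsilon$, $\tilde q(Z)=q(v)$ and $|\tilde b_j|\le B_j$, where $B_j$ is the norm of the degree-$j$ part of $q$. With $\Delta=\|q\|-\|\tilde q\|=\sum_{j\ge1}(B_j-|\tilde b_j|)\le b'$, we obtain
\[
\|\tilde q\|_2^2\ge\sum_jB_j^2-2b'\Delta\ge1-2\epsilon\Delta .
\]
If $\|\tilde q\|_2\ge1$, let $q'$ be a convex combination of $\tilde q$ and the constant $\epsilon$ with $\|q'\|_2=1$. Neither the $\ell^1$-norm nor the value at $Z$ increases. If $\|\tilde q\|_2<1$, let $q'=\tilde q/\|\tilde q\|_2$. Then
\[
\|q'\|+aq'(Z)\le\frac{1+\omega-\Delta}{1-2\epsilon\Delta}\le1+\omega,
\]
because $2\epsilon(1+\omega)\le1$.
\end{proof}

Let $\rho=(1-\epsilon/2)^{1/d}$ and $\cB=[\rho,(1+\rho)/2]^n$, and fix $\xi_0\in\cB$. On this cube, the cheapest way for a first-layer unit to attain a value is to be constant.

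\begin{lemma}\label{lem:first}
Let $(p,q)$ be a feasible pair on $\R^n$ with cost $\omega$. If $\epsilon=1$ or $\omega\le1/5$, then
\[
\omega\ge|(p/q)(\xi)|+c\,(\|p\|_\circ+\|q\|_\circ)\qquad\text{for all }\xi\in\cB .
\]
\end{lemma}

\begin{proof}
Let $\beta=\|q\|-1$. Some coefficient of $q$ has modulus at least $\|q\|_2^2/\|q\|\ge1-\beta$. As $q$ is positive, it follows that $q(1,\dots,1)\ge2(1-\beta)-\|q\|=1-3\beta$. On $\cB$, all monomials lie in $[1-\epsilon/2,1]$. Since $\|q\|_\circ\le2\beta/\epsilon$, we get $q(\xi)\ge1-4\beta$. With $y=|(p/q)(\xi)|$, this gives
\[
\omega\ge y(1-4\beta)+\beta+\tfrac{1-\rho}2\|p\|_\circ .
\]
If $\epsilon=1$, then $q=1$ and we are done. Otherwise the inequality and $\omega\le1/5$ force $y\le1/5$, and so $\beta(1-4y)\ge\epsilon\|q\|_\circ/10$.
\end{proof}

\section{The cost of large constants}\label{app:amp}

\paragraph{Amplifiers.}
For $z,z'\ge0$, put $\psi_0(z,z')=z'e^{-z}/d$. Let $\psi(z,z')$ be the least cost of a feasible pair in two variables whose quotient equals $z'/d$ at $(e^{z/d},0)$. Explicitly,
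\[
\psi(z,z')=\min_q\big\{\|q\|-1+\psi_0(z,z')\,q(e^{z/d},0)\big\},
\]
where $q$ ranges over the compact set of feasible denominators. Hence $\psi$ is continuous and nondecreasing in $z'$. The denominators $1$ and $\epsilon+\sqrt{1-\epsilon^2}X_2^2$, together with Lemma~\ref{lem:unit}(ii) and (iv), give
\begin{align}
&\epsilon\psi_0\le\psi\le\min\{\psi_0,\ \beta_0+\epsilon\psi_0\},\label{eq:psi1}\\
&\psi(z,z')=\psi_0(z,z')\quad\text{if }\psi(z,z')\le\epsilon/4\text{ and }z'\le de^{z/d}/5,\label{eq:psi2}\\
&\psi(\tilde z,z')\le\psi(z,z')\quad\text{if }\tilde z\ge z\text{ and }\psi(z,z')\le1.\label{eq:psi3}
\end{align}

An \emph{amplifier} is a finite or infinite sequence of \emph{heights} $z_1,z_2,\ldots\ge0$. Its cost is $z_1/d+\sum_l\psi(z_l,z_{l+1})$. A network realizes it at this cost with two units per layer: an exponential unit returning $e^{z_l/d}$ and an unused sine unit returning $0$.

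Let $A_k(X)$ be the least cost of an amplifier of length $k$ with $z_k=X$. The minimum exists, because \eqref{eq:psi1} bounds each height in terms of its index and the cost. The function $A_k$ is nondecreasing, and prepending a zero shows that $A_{k+1}\le A_k$. We define
\[
c_*=\sup_X\inf_kA_k(X),\qquad \gamma_k=A_k(k^2)-c_* .
\]

For $z\ge8$, let $W(z)=(z+\log z+2)e^{-z}/d$ and $z^+=z+\log z$. Since $z^++\log z^++2\le2z$, we have $\psi_0(z,z^+)+W(z^+)\le W(z)$. Continuing an amplifier by the iteration $z\mapsto z^+$ therefore gives
\begin{equation}\label{eq:tail}
c_*\le A_k(z)+W(z)\qquad(z\ge8).
\end{equation}
The amplifier $(1,3,8)$ now shows that $c_*<0.85$. If $\epsilon\le1/20$, the amplifier $(0,8)$ and \eqref{eq:psi1} show that $c_*<0.19$. We fix a sufficiently large $X_0\ge8$, depending only on $d$ and $\epsilon$.

\begin{lemma}\label{lem:budget}
Let $(z_l)$ be an amplifier. Let $\omega_1,\omega_2,\ldots\ge0$ satisfy $\omega_1\ge z_1/d$, $\omega_{l+1}\ge\psi(z_l,z_{l+1})$ for each step, and $\sum_l\omega_l\le c_*+\eta$. If $z_l\ge X_0$ and $d\eta\le e^{-z_l}$, then
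\[
\sum_{i>l}\omega_i\le(z_l+\log z_l+3)e^{-z_l}/d .
\]
If, in addition, $z_l$ is not the last height, then $\psi(z_l,z_{l+1})=\psi_0(z_l,z_{l+1})$ and $z_{l+1}\le z_l+\log z_l+3$.
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:tail}. By \eqref{eq:psi1} it implies $z_{l+1}\le2z_l/\epsilon$. Thus \eqref{eq:psi2} applies, and the last bound follows from the first.
\end{proof}

\paragraph{Optimal amplifiers.}
An amplifier is \emph{reduced} if it is strictly increasing and all heights after the first exceed $\epsilon/2$. A finite amplifier of cost at most one with final height $X$ can be reduced without changing $X$ or increasing its length or cost, as follows.
\begin{enumerate}[label=\arabic*)]
\item Stop at the first height that is at least $X$, and lower it to $X$.
\item Repeatedly delete a height that does not exceed its predecessor. By \eqref{eq:psi3} the cost does not increase.
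\item As long as $z_2\le\epsilon/2$, delete $z_1$. Here \eqref{eq:psi2} applies to the first step, and $z_1+z_2e^{-z_1}\ge z_2$.
\end{enumerate}
In a reduced amplifier of cost at most one, a step from a height at most $Y$ costs at least $\epsilon^2e^{-Y}/(2d)$. So the number of heights below $Y$ is bounded in terms of $Y$, while $z_l$ is bounded in terms of $l$.

Every infinite amplifier with $z_l\to\infty$ costs at least $c_*$. We call it \emph{optimal} if it is nondecreasing and costs $c_*$. The two bounds above and the continuity of $\psi$ give the following compactness property.
\begin{quote}
(K) A sequence of finite reduced amplifiers whose final heights tend to infinity, and whose costs are at most $c_*+o(1)$, has a subsequence that converges entrywise to an optimal amplifier.
\end{quote}
By the definition of $c_*$, such sequences exist. Hence optimal amplifiers exist, and $c_*>0$ by \eqref{eq:psi1}.

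Suppose that a height $z_l>0$ minimizes the cost when the other heights are fixed, and that $\psi=\psi_0$ for both adjacent steps. Since $\psi\le\psi_0$ everywhere, $z_l$ also minimizes $z\mapsto ze^{-z_{l-1}}+z_{l+1}e^{-z}$. Therefore
\begin{equation}\label{eq:EL}
z_l-z_{l-1}=\log z_{l+1}.
\end{equation}
The function
\[
\Phi(z)=\int_2^z\frac{\mathrm ds}{\log s}-\frac32\log\log z
\]
turns this recursion into an approximate unit shift.

\begin{lemma}\label{lem:phase}
Let $X_0\le z_j\le\dots\le z_K$. Suppose that \eqref{eq:EL} and $z_l-z_{l-1}\le3\log z_{l-1}$ hold for $j<l<K$. Then, for $j\le l\le K-2$,
\[
\big|\Phi(z_{K-2})-\Phi(z_l)-(K-2-l)\big|\le C\,\frac{\log z_l}{z_l}.
\]
\end{lemma}

\begin{proof}
For $j<i\le K-2$, write $z=z_i$, $\ell=\log z$ and $\delta_i=z_i-z_{i-1}$. Then $\delta_i=\ell+\log(1+\delta_{i+1}/z)=\ell+O(\ell/z)$, and so $\Phi(z_i)-\Phi(z_{i-1})=1+O(1/z)$. For $i\le K-3$, we insert the same estimate for $\delta_{i+1}$ and obtain $\delta_i=\ell+\ell/z+O(\ell^2/z^2)$. Taylor's formula then gives
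\[
\Phi(z_i)-\Phi(z_{i-1})=\frac{\delta_i}{\ell}\Big(1-\frac3{2z}\Big)+\frac{\delta_i^2}{2z\ell^2}+O\Big(\frac\ell{z^2}\Big)=1+O\Big(\frac\ell{z^2}\Big).
\]
Since $\delta_i\ge1$, summing over $i$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:amp}
The sequence $(\gamma_k)_k$ satisfies \eqref{eq:gamma}. Moreover,
\[
A_k(5dk^2\log k)=c_*+(1+o(1))\gamma_k,
\]
and $A_{k-1}(10k\log k)>c_*+2\gamma_k$ for all large $k$.
\end{lemma}

\begin{proof}
Consider an optimal amplifier, and let $z_j$ be its first height that is at least $X_0$. Then $z_j\le C$. By Lemma~\ref{lem:budget} with $\eta=0$, the hypotheses of Lemma~\ref{lem:phase} hold for all $K$. Thus the \emph{phase} $\lim_l(\Phi(z_l)-l)$ exists and is at most $C$.

Let $\phi^*$ be the supremum of the phases of all optimal amplifiers, and define $\zeta_k$ for large $k$ by $\Phi(\zeta_k)=k-2+\phi^*$. Since $\Phi'(z)\sim1/\log z$, we have $\zeta_k\sim k\log k$ and $\zeta_{k+1}-\zeta_k\sim\log k$. We claim that
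\begin{equation}\label{eq:Ak}
A_k(X)-c_*=e^{-\zeta_k}k^{o(1)}\qquad\text{for every }X=X(k)\in[10k\log k,\,k^3].
\end{equation}
This implies \eqref{eq:gamma} and the last assertion of the lemma.

\textbf{Upper bound.} Take an optimal amplifier with phase $\phi$, and put $z=z_{k-2}$. For large $k$, its first $k-2$ entries cost at most $c_*-ze^{-z}/d$. Appending $z+\log X$ and $X$ costs at most $(z+\log X+1)e^{-z}/d$. Hence
\[
A_k(X)-c_*\le(1+\log X)e^{-z}/d=e^{-\zeta_k}k^{\phi^*-\phi+o(1)} .
\]
Since $\phi$ can be arbitrarily close to $\phi^*$, the upper bound in \eqref{eq:Ak} follows.

\textbf{Lower bound.} Let $(z_1,\dots,z_K)$, with $K\le k$ and $z_K=X$, be a reduced amplifier of cost $A_k(X)$. For large $k$ this cost is at most $c_*+e^{-k}/d$. The first index $j$ with $z_j\ge X_0$ is bounded, and $K\to\infty$.

Every step from an index $l\ge j$ has $\psi=\psi_0$. This follows from Lemma~\ref{lem:budget} if $z_l\le k$, and from \eqref{eq:psi2} and $z_{l+1}\le k^3$ otherwise. So \eqref{eq:EL} holds for $j<l<K$. For these $l$ we also have $z_l-z_{l-1}\le3\log z_{l-1}$, by Lemma~\ref{lem:budget} if $z_{l-1}\le k$ and by \eqref{eq:EL} otherwise.

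By (K), every subsequence of these amplifiers has a further subsequence converging to an optimal amplifier. Apply Lemma~\ref{lem:phase} with $l$ fixed, let $k\to\infty$, and then let $l\to\infty$. This shows that $\Phi(z_{K-2})-(K-2)$ converges along that subsequence to the phase of the limit. Consequently, $z:=z_{K-2}\le\zeta_k+o(\log k)$.

By \eqref{eq:EL}, $z_{K-1}=z+\log X$, so the last two steps cost exactly $(z+\log X+1)e^{-z}/d$. By \eqref{eq:tail}, the earlier entries cost at least $c_*-W(z)$. Hence
\begin{equation}\label{eq:Alow}
A_k(X)-c_*\ge\big(\log(X/z)-1\big)e^{-z}/d .
\end{equation}
Since $X/z\ge9$ for large $k$, this proves \eqref{eq:Ak}.

\textbf{Change of the final height.} Take $X=k^2$ and $X'=5dk^2\log k$. Replacing the last two heights by $z+\log X'$ and $X'$ adds at most $\log(5d\log k)e^{-z}/d$ to the cost. By \eqref{eq:Alow}, $\gamma_k\ge(1-o(1))(\log k)e^{-z}/d$. The added cost is therefore $o(\gamma_k)$.
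\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:c}]
For $\epsilon=1$ we have $\psi=\psi_0$, and the existence of optimal amplifiers gives $c_*=E/d$.

Now let $\epsilon\to0$ and $N=\log^*(1/\epsilon)$. Implied constants in this proof depend only on $d$. Consider the amplifier with $z_1=0$, $z_2=8$ and $z_{l+1}=e^{z_l/2}$ for $l\ge2$. It exceeds $2\log(1/\epsilon)$ after $N+O(1)$ steps, and the sum of $\psi_0$ over its steps is bounded. By \eqref{eq:psi1} and \eqref{eq:tail}, $c_*\le\epsilon(N+O(1))\le2\epsilon N$.

An optimal amplifier therefore has $z_1\le1$ and, by \eqref{eq:psi1}, $z_{l+1}\le2dNe^{z_l}$. The numbers $\bar z_l=\max\{z_l,\log(2dN)\}$ satisfy $\bar z_{l+1}\le e^{2\bar z_l}$. So at least $N-\log^*N-O(1)$ heights lie in $[1,\frac12\log(1/\epsilon)]$.

Suppose that a step from such a height uses a denominator with $\|q\|-1<\beta_0$. Then \eqref{eq:unit2} and \eqref{eq:unit3} give $q(e^{z_l/d},0)\ge1/2$. The step would cost at least $\sqrt\epsilon/(2d)>c_*$, which is impossible. Thus each of these steps costs at least $\beta_0=(1+o(1))\epsilon$.
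\end{proof}

\section{Algebraic structure of symbolic laws}\label{app:alg}

For a law $g$, write $\bar g=g-g(\xi_0)$. Let $G=\{\bar g:g\in\cS\}$, which is a real vector space. We put $G_s=G\cap\cS_s$ for $s\ge0$ and $G_{-1}=\{0\}$. We use two classical results.
\begin{itemize}
\item \emph{Ax's theorem} \cite{Ax}. If $N\ge1$ and $\chi_1,\dots,\chi_N\in t\,\C[[t]]$ are linearly independent over $\mathbb Q$, then $\C(\chi_1,\dots,\chi_N,e^{\chi_1},\dots,e^{\chi_N})$ has transcendence degree at least $N+1$ over $\C$.
\item \emph{Real Nullstellensatz} \cite[Section 4.1]{BCR}. If a real polynomial has no real zero, then it divides $1+F_1^2+\dots+F_N^2$ for some real polynomials $F_j$.
\end{itemize}

\begin{lemma}\label{lem:indep}
The functions $e^\chi$, $\chi\in G+iG$, are linearly independent over $\C(\xi)$.
\end{lemma}

\begin{proof}
Suppose that $\sum_\chi P_\chi e^\chi=0$ is a finite relation with polynomial coefficients that are not all zero. Choose a finite set of laws that contains the real and imaginary parts of these $\chi$. Enlarge it so that, with each member of positive order, it contains the lower-order laws $g_j$ of a defining representation. Let $\chi_1,\dots,\chi_N$ be a basis of the free abelian group generated by $\bar g$ and $i\bar g$ for $g$ in this set. We may assume that $N\ge1$.

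A nonzero analytic function vanishes identically only on a null set of real lines through $\xi_0$. We can therefore choose a line, with parameter $t$ vanishing at $\xi_0$, on which no nonzero $P_\chi$ and no nontrivial integer combination of the $\chi_j$ vanishes identically.

All denominators are positive, so on this line each $\chi_j$ belongs to $\C(t,e^{\chi_1},\dots,e^{\chi_N})$. By Ax's theorem, $t,e^{\chi_1},\dots,e^{\chi_N}$ are algebraically independent. This contradicts the relation.
\end{proof}

\paragraph{Substitutions.}
By Lemma~\ref{lem:indep}, the $\C(\xi)$-span $\mathcal A$ of these functions is the group algebra of $G+iG$. A linear map $T:G\to G$ thus defines a $\C(\xi)$-algebra endomorphism $T_*$ of $\mathcal A$ by $T_*e^{g+ig'}=e^{Tg+iTg'}$. For $\sigma\in\{\exp,\sin\}$ and any law $g$,
\[
T_*\sigma(g)=\sigma\big(g(\xi_0)+T\bar g\big).
\]
For a law $f=(P/Q)(\xi,v_1,\dots,v_N)$ with $Q>0$, we set $T_*f=(P/Q)(\xi,T_*v_1,\dots,T_*v_N)$. The new denominator is still positive, and cross-multiplication shows that $T_*f$ does not depend on the representation.

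The map $T_*:\cS\to\cS$ fixes $\cS_0$ and commutes with pole-free rational operations. If $T$ is a projection onto $G_{s-1}$, then $T_*$ maps $\cS$ into $\cS_s$ and fixes $\cS_s$. For $T=0$ we write $\hat f=T_*f$. In a network, this map freezes every exponential and sine unit at its value at $\xi_0$.

\begin{lemma}[Normal form]\label{lem:normal}
Every $f\in\cS_s$ can be written as
\[
f=\frac{F_0}{1+F_1^2+\dots+F_N^2},
\]
where each $F_j$ is a real linear combination of terms $\xi^\alpha e^g\sin g'$ with $g,g'\in\cS_{s-1}$, or of monomials $\xi^\alpha$ if $s=0$. If $f$ is division-free, one can take $N=0$ and all $g,g'$ division-free.
\end{lemma}

\begin{proof}
Apply the real Nullstellensatz to the denominator in a defining representation of $f$. Then merge products of exponentials, and expand products of sines by the product-to-sum formulas. Cosines and constants are sines with shifted arguments.

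If $f$ is division-free, then $f=\sum_\chi P_\chi e^\chi$ with complex polynomials $P_\chi\ne0$ and distinct $\chi$ whose real and imaginary parts are division-free. Let $T$ be a projection onto $G_{s-1}$. Since $T_*f=f$, Lemma~\ref{lem:indep} shows that all these $\chi$ lie in $G_{s-1}+iG_{s-1}$. Taking real parts gives the claim.
\end{proof}

The next lemma finds a function that occurs, with controlled coefficients, among the arguments of every formula for $f$.

\begin{lemma}\label{lem:descent}
For every law $f$ of order $s\ge1$ there is $f^-\in G\setminus\{0\}$, of order $s-1$, with the following property. Suppose that $f=(P/Q)(\xi,v_1,\dots,v_N)$, where $v_j\in\{e^{g_j},\sin g_j\}$, $g_j\in\cS$, $Q>0$, and $P,Q$ have degree at most $D$ in $v$. Then
\[
f^-=\sum_jc_j\bar g_j\qquad\text{for some real }c_j\text{ with }\sum_j|c_j|\le2D .
\]
\end{lemma}

\begin{proof}
Write $f=P_0/Q_0$ with $P_0,Q_0$ coprime in the Laurent polynomial ring $\C(\xi)[e^\Gamma]$, for a finitely generated subgroup $\Gamma\subset G+iG$. Let $\Sigma$ be the set of exponents that occur in $P_0$ or $Q_0$. After multiplying both by some $e^\chi$, we have $0\in\Sigma$. These choices depend only on $f$.

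Given a representation as in the statement, regard $P$ and $Q$ as elements of $\mathcal A$. Split the identity $PQ_0=P_0Q$ according to the cosets of $\Gamma$. Coprimality, applied in each coset, gives $P=P_0S$ and $Q=Q_0S$ with $0\ne S\in\mathcal A$. For an indeterminate $Y$,
\[
P+YQ=(P_0+YQ_0)\,S .
\]
All exponents lie in one finitely generated group $\Gamma'$, and we form Newton polytopes in $\Gamma'\otimes\R$. Over the domain $\C(\xi)[Y]$, the Newton polytope of a product is the Minkowski sum of those of the factors. So the Newton polytope $\mathcal N$ of $P+YQ$ contains a translate of $\Sigma$. Since $0\in\Sigma$, it follows that $\Sigma\subset\mathcal N-\mathcal N$.

Each exponent of $P$ or $Q$ has the form $\sum_jn_j\bar g_j$ with $n_j\in\mathbb Z\cup i\mathbb Z$ and $\sum_j|n_j|\le D$. Therefore the real and imaginary parts of every element of $\Sigma$ have the form stated for $f^-$. Using a representation with all $g_j\in\cS_{s-1}$, we see that these parts lie in $G_{s-1}$.

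Suppose that all of them lie in $G_{s-2}$, and let $T$ be a projection onto $G_{s-2}$. Then $T_*$ fixes $P_0$ and $Q_0$, so $f=T_*f\in\cS_{s-1}$, a contradiction. We take for $f^-$ a part that is not in $G_{s-2}$.
\end{proof}

\begin{lemma}\label{lem:inner}
For every law $f$ of order $s\ge1$ there is a nonzero $f_0\in\cS_0$ with the following property. In every network of depth $L$ and width $w$ that represents $f$,
\[
f_0=\sum_jc_j\bar g_j,\qquad\sum_j|c_j|\le2(4dw)^L,
\]
where the $g_j$ are arguments of units in the layers $1,\dots,L-s+1$.
\end{lemma}

\begin{proof}
Let $v^{(l)}$ collect the outputs of the exponential and sine units in the layers $1,\dots,l$. We claim that all arguments in the layers $1,\dots,l+1$ are quotients of polynomials in $(\xi,v^{(l)})$, with one common positive denominator and with degrees at most $D_l=(4dw)^l-1$ in $v^{(l)}$.

This is clear for $l=0$. If it holds for $l$ with denominator $Q$, then $\xi$ and the outputs of layer $l+1$ have denominator $Q$ and degree at most $D_l+1$. For each pair $(p,q)$ of layer $l+2$, multiplication by $Q^d$ turns $p$ and $q$ into polynomials of degree at most $d(D_l+1)$, the second one positive. There are at most $3w$ such pairs. Passing to a common denominator gives degrees at most $D_l+3dw(D_l+1)\le D_{l+1}$.

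Now put $f_s=f$ and $f_{i-1}=(f_i)^-$ for $i=s,\dots,1$. By the claim and Lemma~\ref{lem:descent}, $f_{s-1}$ is a combination of the $\bar g_j$ from the layers $1,\dots,L$. Because of the common denominator, it is a quotient of degree at most $D_{L-1}$ in $v^{(L-1)}$. Hence $f_{s-2}$ is a combination of the $\bar g_j$ from the layers $1,\dots,L-1$. After $s$ such steps we reach $f_0$, and the last application of Lemma~\ref{lem:descent} gives the bound on the coefficients.
\end{proof}

\section{Proofs of the main results}\label{app:proofs}

\subsection{Upper bound}

\begin{proof}[Proof of Theorem~\ref{th:main}(ii)]
Put $\mathcal G_s=\{f\}$. For $j=s,\dots,0$, write the members of $\mathcal G_j\subset\cS_j$ in the normal form of Lemma~\ref{lem:normal}, using the division-free form if $f$ is division-free. For $j\ge1$, let $\mathcal G_{j-1}\subset\cS_{j-1}$ be the finite set of laws $g,g'$ that occur. Let $D\ge1$ bound the degrees of all monomials $\xi^\alpha$ that occur. Implied constants in this proof may depend on $f$.

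\textbf{The first $k=L-s$ layers.} We realize an amplifier of cost $A_k(5dk^2\log k)$. It returns the constant $Z=e^{5k^2\log k}$ in layer $k$.

Let $\nu=k^{-3k}$. In parallel, identity units of layer $l$ return $a_l\xi^\alpha$ for $|\alpha|\le\min\{l,D\}$. Here $a_1=\nu$, $a_{l+1}=\nu a_l^2$ for $l<D$, and $a_{l+1}=\nu a_l$ for $l\ge D$. Each of these units uses one monomial with coefficient $\nu$, so together they cost $O(k\nu)$. With $a=a_k\ge\nu^{k+2^D}$, we have $Za\ge e^{k^2\log k}$ for large $k$.

\textbf{The remaining layers.} For $1\le j\le s$, layer $k+j$ will return
\[
Z,\qquad a\xi^\alpha\quad(|\alpha|\le D),\qquad Ze^g\ \text{ and }\ \sin g\quad(g\in\mathcal G_{j-1}).
\]
Suppose that layer $k+j$ has been constructed, where $0\le j\le s$. We use
\[
\xi^\alpha=(Za)^{-1}\cdot Z\cdot(a\xi^\alpha),\qquad
\xi^\alpha e^g\sin g'=(Za)^{-1}\cdot(a\xi^\alpha)\cdot(Ze^g)\cdot\sin g' .
\]
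Thus every $F_i$ in the normal form of a law $g\in\mathcal G_j$ is a polynomial in the outputs of layer $k+j$, of degree at most three and norm $O((Za)^{-1})$. The same holds for $a\xi^\alpha$ and for the constant $1$.

It follows that each required argument, namely $a\xi^\alpha$, $\log Z$, $g$ or $\log Z+g$, has a numerator of norm $O((Za)^{-1}\log Z)$. Its denominator is $1$ or $1+\sum_iF_i^2$. The latter is at least one everywhere and has $\ell^1$- and $\ell^2$-norms $1+O((Za)^{-2})$.

If $f$ is division-free, all denominators equal $1$ and all degrees are at most three. Otherwise $d\ge6$ and $\epsilon\le1/20$, and dividing numerator and denominator by the $\ell^2$-norm of the denominator gives a feasible pair. In both cases the unit costs at most $\nu$ for large $k$. This constructs layer $k+j+1$. For $j=s$ it gives an output unit that returns $f$.

The number of units per layer is bounded in terms of $f$, which defines $w_0(f)$. The total cost is at most $A_k(5dk^2\log k)+O(k\nu)$. By Lemma~\ref{lem:amp}, this equals $c_*+(1+o(1))\gamma_k$.
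\end{proof}

\subsection{Lower bound}

Consider a network with $R(\theta)\le c_*+\eta$, where $\eta\le0.01$. Let $\omega_l$ be the cost of layer $l$. At a point $\xi\in\cB$, put
\[
Z_l=\max\{1,|h_l(\xi)|\},\qquad z_l=d\log Z_l,\qquad\tau_l=\omega_{l+1}e^{z_l}.
\]
We call $z_l$ the height of layer $l$ at $\xi$. By the numerical bounds on $c_*$, Lemmas~\ref{lem:unit} and~\ref{lem:first} apply to the units of this network.

All three activations satisfy $|\sigma(y)|\le e^{|y|}$, so some argument in layer $l$ has modulus at least $z_l/d$. Hence $\omega_1\ge z_1/d+c\,\iota(\theta)$ and, by Lemma~\ref{lem:unit}(iv), $\omega_{l+1}\ge\psi(z_l,z_{l+1})$. In particular,
\begin{equation}\label{eq:dominate}
R(\theta)\ge A_l(z_l)+c\,\iota(\theta)\qquad(1\le l\le L).
\end{equation}
Lemma~\ref{lem:budget} applies to these heights and gives
\begin{equation}\label{eq:tau}
\tau_l\le C(1+z_l)\qquad\text{whenever }d\eta\le e^{-z_l}.
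\end{equation}

Let $M=L\sqrt{\log L}$. Let $\mathcal Q\subset C(\cB)$ be the set of quotients of polynomials of degree at most $d$ whose denominators are positive on $\cB$. We first show that a cheap network without large heights is almost rational.

\begin{lemma}\label{lem:flat}
Consider networks of depths $L\to\infty$ and arbitrary widths. Suppose that $R(\theta)\le c_*+e^{-M}/d$ and that all heights are at most $M$ at all points of $\cB$. Then the distance from $\net^\theta$ to $\mathcal Q$ in $C(\cB)$ tends to zero. In contrast, every law of positive order has positive distance from $\mathcal Q$.
\end{lemma}

\begin{proof}
\textbf{Few layers are high.} Fix $\xi\in\cB$. Suppose that $l+2\le L$, $z_l\ge X_0$ and $\delta=z_{l+1}-z_l<\frac12\log z_l$. By Lemma~\ref{lem:budget}, $\omega_{l+2}\le(\log z_l+3-\delta)e^{-z_l}/d$. Then \eqref{eq:psi1} gives
\[
z_{l+2}\le(\log z_l+3-\delta)e^\delta/\epsilon\le(\log z_l+3)\sqrt{z_l}/\epsilon\le z_l/2 .
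\]
Every later layer costs at most $2z_le^{-z_l}/d$. So for $i\ge l+2$, the bound $z_i\le z_l/2$ implies $z_{i+1}\le2z_le^{-z_l/2}/\epsilon\le1$. Hence all heights from index $l+3$ on are at most one.

Thus, after reaching $X_0$, the heights grow by at least $\frac12\log z_l$ per step until the first failure, and they then fall below $X_0$ permanently within three steps. The number $N$ of indices $l<L$ with $z_l\ge X_0$ is therefore $O(M/\log M)=o(L)$.

\textbf{The last hidden layer is almost constant.} Each activation in layer $l+1$ has derivative at most $Z_{l+1}$ in modulus. By Lemma~\ref{lem:unit}(iii), the Jacobians at $\xi$ satisfy
\[
\|Dh_{l+1}\|/Z_{l+1}\le C\tau_l(1+\tau_l)\,\|Dh_l\|/Z_l\qquad(0\le l<L).
\]
The factor is at most $CM^2$ if $z_l\ge X_0$, by \eqref{eq:tau}, and at most $C\omega_{l+1}$ otherwise. Since $\sum_l\omega_l\le1$, the inequality of arithmetic and geometric means gives
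\[
\|Dh_L(\xi)\|\le e^M(CM^2)^N\Big(\frac C{L-N}\Big)^{L-N}=L^{-(1-o(1))L},
\]
uniformly on $\cB$. By Lemma~\ref{lem:unit}(iii), replacing $h_L(\xi)$ with $h_L(\xi_0)$ in the output unit changes the output by at most $Ce^{2M}L^{-(1-o(1))L}\to0$. The resulting function belongs to $\mathcal Q$.

\textbf{Laws in the closure of $\mathcal Q$.} Suppose that $p_i/q_i\in\mathcal Q$ converges uniformly to a law $f$, and normalize $\|q_i\|=1$. Along a subsequence, $q_i\to q\ne0$ and $p_i\to p$. Then $qf=p$ on $\cB$, and hence on $\R^n$. Freezing gives $q\hat f=p$, so $f=\hat f\in\cS_0$.
\end{proof}

\begin{proposition}\label{prop:lower}
Fix $w$ and a law $f$ of order $s\ge1$, and let $k=L-s$. For all large $L$, every $\theta\in\Theta_{L,w}$ with $\net^\theta=f$ and $R(\theta)\le c_*+2\gamma_k$ satisfies
\[
R(\theta)\ge c_*+\gamma_k+c\,\iota(\theta).
\]
\end{proposition}

\begin{proof}
Put $\eta=2\gamma_k$ and $\Lambda=\log(1/(d\eta))$, so that $\Lambda\sim k\log k$.

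\textbf{The input weight is small.} By Lemma~\ref{lem:flat}, for large $L$ some height exceeds $M$ at some point of $\cB$. Then \eqref{eq:dominate} and \eqref{eq:tail} give $c\,\iota(\theta)\le W(M)+\eta$. Hence
\begin{equation}\label{eq:iota}
\iota(\theta)\le e^{-M/2}.
\end{equation}

From now on, heights are taken at $\xi_0$. By \eqref{eq:dominate}, it suffices to prove that $z_k\ge k^2$. Suppose instead that $z_k<k^2$. By \eqref{eq:dominate} and the last assertion of Lemma~\ref{lem:amp}, we also have $z_l<10k\log k$ for all $l<k$.

\textbf{Propagation in the frozen network.} Let $f_0$ be given by Lemma~\ref{lem:inner}, and fix $\xi_1\in\cB$ with $f_0(\xi_1)\ne0$. Define
\[
\varrho_l=\max\{|\hat g(\xi_1)-g(\xi_0)|:\ g\text{ is an argument in layer }l\}.
\]
Frozen exponential and sine units keep their values at $\xi_0$, so $|\hat h_l(\xi_1)-h_l(\xi_0)|\le\varrho_l$. Lemma~\ref{lem:unit}(iii) gives $\varrho_1\le C\iota(\theta)$. As long as $\varrho_l\le1$, it also gives, together with \eqref{eq:tau},
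\begin{equation}\label{eq:prop}
\varrho_{l+1}\le C\tau_l(1+\tau_l)e^{-z_l/d}\varrho_l\le
\begin{cases}
Ce^{-z_l/(2d)}\varrho_l&\text{if }z_l\le\Lambda,\\
Ce^{2z_l}\varrho_l&\text{in all cases.}
\end{cases}
\end{equation}
We claim that
\begin{equation}\label{eq:small}
\varrho_l\le e^{-M/3}\qquad\text{for }1\le l\le k+1 .
\end{equation}
Let $j\le k$ be the first index with $z_j>\Lambda$, and put $j=k+1$ if there is none. For $l\le j$, the claim follows by induction from \eqref{eq:iota} and the first case of \eqref{eq:prop}, since $M/L\to\infty$.

Suppose that $j\le k$. We have $z_1\le d$. A step from a height below $X_0$ ends below a constant, and by Lemma~\ref{lem:budget} a step from a height in $[X_0,\Lambda]$ gains at most $\log\Lambda+3$. Since $\Lambda/\log\Lambda\sim k$, it follows that $j\ge(1-o(1))k$, and that at least $k/3$ of the heights $z_1,\dots,z_{j-1}$ exceed $\Lambda/2$. Therefore
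\[
\sum_{l<j}z_l\ge\frac{k\Lambda}6,\qquad\sum_{l=j}^kz_l\le(k-j)\,10k\log k+k^2=o(k\Lambda).
\]
By induction, \eqref{eq:prop} gives $\varrho_l\le C^l\exp(-k\Lambda/(12d)+o(k\Lambda))$ for $j\le l\le k+1$. This proves \eqref{eq:small}.

\textbf{Conclusion.} Freeze the identity of Lemma~\ref{lem:inner} and evaluate it at $\xi_1$. Since $\hat f_0=f_0$, \eqref{eq:small} yields
\[
|f_0(\xi_1)|\le2(4dw)^Le^{-M/3}.
\]
The right-hand side tends to zero, while the left-hand side is positive and independent of $L$. This is a contradiction for large $L$.
\end{proof}

Proposition~\ref{prop:lower} implies Theorem~\ref{th:main}(i). Together with Lemma~\ref{lem:amp}, this completes the proof of the theorem.

\subsection{Consequences for recovery}

\begin{proof}[Proof of Corollary~\ref{cor}]
If $\ord g>\ord f$, then $\gamma_{L-\ord f}=o(\gamma_{L-\ord g})$ by \eqref{eq:gamma}. Theorem~\ref{th:main} gives $\cost_{L,w}(f)<\cost_{L,w}(g)$ for large $L$, so no parameterization of $g$ solves \eqref{eq:limit}. In case (ii), $R(\theta_L)=\cost_{L,w}(f)=c_*+(1+o(1))\gamma_{L-s}$, and the claim follows from Proposition~\ref{prop:lower}.
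\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:grow}]
Fix $m$ with $\mu^m\ge1+\pi^2$, and let $\bar u$ minimize the quadratic functional
\[
F(u)=\mu^m\|u-u^\dagger\|_{\mathcal Y}^2+\|u\|_{\mathcal V}^2 .
\]
Then $F(u)\ge F(\bar u)+\|u-\bar u\|_{\mathcal V}^2$ for all $u$. A cosine expansion in $x$ shows that $\bar u=a(t)\cos(\pi x)$, where
\[
(1+\pi^2)(a-a'')+\mu^m(a-e^{\sin t})=0,\qquad a'(0)=a'(1)=0 .
\]
The maximum principle gives $1/2\le a\le e$.

Let $(u_L,\theta_L)$ be any minimizers of \eqref{eq:P} with depth and width $L$. We have $\partial_t\bar u=(a'/a)\bar u$, and $a'/a$ is a uniform limit of polynomials $P$ on $[0,1]$. By Theorem~\ref{th:main}(ii), each law $P(t)u$ has cost at most $c_*+o(1)$ as $L\to\infty$. Comparing with the state $\bar u$ and these laws, we obtain
\begin{equation}\label{eq:compare}
\limsup_{L\to\infty}\Big(\lambda^m\|\partial_tu_L-\net^{\theta_L}(t,u_L)\|_{\mathcal W}^2+\|u_L-\bar u\|_{\mathcal V}^2+R(\theta_L)\Big)\le c_* .
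\end{equation}
Let $U=[0,1]\times[-3,3]$, which contains $\cB$, and consider a subsequence along which $R(\theta_L)$ converges.

If the limit is less than $c_*$, then \eqref{eq:dominate} and \eqref{eq:tail} bound all heights on $\cB$ uniformly in $L$. By Lemma~\ref{lem:flat},
\[
\liminf\|\net^{\theta_L}-f^\dagger\|_{L^\infty(U)}\ge\operatorname{dist}(f^\dagger,\mathcal Q).
\]
This distance is positive, because $f^\dagger$ is not rational.

If the limit is $c_*$, then \eqref{eq:compare} shows that the residual tends to zero and that $u_L\to\bar u$ in $\mathcal V$, hence uniformly. So $(t,u_L)$ eventually takes its values in $U$, and
\[
(\net^{\theta_L}-f^\dagger)(t,u_L)\to(a'-a\cos t)\cos(\pi x)\qquad\text{in }L^2 .
\]
The limit is continuous and has modulus $a(0)\ge1/2$ at $(0,0)$. Hence $\liminf\|\net^{\theta_L}-f^\dagger\|_{L^\infty(U)}\ge1/2$.

The minimizers were arbitrary, and every subsequence has a further subsequence of one of these two kinds. The theorem follows with $c=\frac12\min\{\frac12,\operatorname{dist}(f^\dagger,\mathcal Q)\}$, which does not depend on $m$.
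\end{proof}

\end{document}
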